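# Overfitting without Universality: when Interpolation is Optimal and What it Costs Otherwise

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Karkada, Ghosh and Belkin argued that overfitting is *obligatory* in kernel ridge regression (KRR) with eigenvalues $i^{-\alpha}$ and squared target coefficients $i^{-\beta}$. In their analysis, a good predictor needs a gap between train and test error, and on noiseless tasks with $\beta\ge\alpha$ it needs to interpolate. Both conclusions are derived by treating the kernel eigenfunctions as Gaussian. We determine how far each extends to arbitrary eigenfunctions, with errors averaged over the signs of the target coefficients.

The first conclusion extends in full. For every input distribution, the Gaussian relation between test error and the train/test ratio holds as a lower bound, up to a constant. The second holds for every input distribution if and only if $\beta=\alpha$ or $\beta=2\alpha$. For $\beta>\alpha$, the worst-case ratio of interpolation error to optimally tuned error is of exact order $n^{(\beta-1)|\beta-2\alpha|/(2\beta)}$. The failure does not require heavy tails. Off the two lines, we construct a fixed, noiseless mixture of two Gaussians on which, for infinitely many $n$, optimal train and test errors nearly coincide and interpolation loses any prescribed factor.

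## 1 Introduction

Well-tuned modern models usually fit their training data far better than their test data. Simon et al. (2024) proposed an explanation for KRR in terms of the *fitting ratio* $\mathcal R=\mathcal E_{\rm tr}/\mathcal E_{\rm te}$. Consider a noiseless task with eigenvalues $\lambda_i=i^{-\alpha}$ and squared target coefficients $v_i^2=i^{-\beta}$. Their estimate of the test error with $n$ samples is, to leading order,

$$
\mathcal E_{\rm te}\approx C_{\alpha,\beta}\,\frac{\big(n(1-\sqrt{\mathcal R})\big)^{-(\beta-1)}}{1+(\alpha-1)\sqrt{\mathcal R}}. \tag{1}
$$

This expression diverges as $\mathcal R\to1$, so some overfitting is necessary. When $\beta\ge\alpha$ it is minimized at $\mathcal R=0$, so interpolation is optimal. They also found that (1) describes several image datasets well.

Equation (1) rests on a Gaussian universality ansatz, which is much harder to check on a dataset than the values of two exponents. How much of the explanation is carried by the exponents alone? The strongest improvement one could hope for would read:

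$$
\text{If }\beta\ge\alpha,\text{ then }\ \mathcal E_{\rm te}(\text{zero ridge})\le \mathcal E_{\rm te}(\text{any ridge})\ \text{ for every input distribution.}
$$

We find exactly where this statement is true and exactly how badly it fails elsewhere. We also show that the necessity of *some* overfitting needs no ansatz. All our results concern the true expected errors at finite $n$.

Our contributions are the following.

- We prove the lower bound $\mathcal E_{\rm te}-\sigma^2\ge c\,(1+n(1-\mathcal R))^{-(\beta-1)}$ for all eigenfunctions and all noise levels $\sigma^2$. It matches (1) up to a constant (Theorem 1).
- We characterize the eigenstructures for which noiseless interpolation is always optimal. They are $v_i^2=a\lambda_i+b\lambda_i^2$ with $a,b\ge0$ (Theorem 2).
- We find the exact order of the worst-case cost of interpolation for every pair $\alpha,\beta>1$ (Theorem 3).
- We construct a mixture of two Gaussians, with exact powerlaw eigenstructure and no noise, on which overfitting is nearly as harmful as it can be on any task (Theorem 4).

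## 2 Related work

**When the optimal ridge is zero.** Kobak et al. (2020) observed that the optimal ridge can be zero or negative. Wu & Xu (2020), Richards et al. (2021) and Patil et al. (2024) give alignment conditions for this in proportional asymptotics, with independent whitened coordinates. Simon et al. (2024) obtain the powerlaw threshold $\beta=\alpha$. Velikanov et al. (2024) find the same threshold for a regular grid on the circle. Long et al. (2024) bound the error of noiseless KRR up to logarithms, given control of the eigenfunctions or weighted sampling.

Both of our exceptional lines have classical relatives. On the line $\beta=\alpha$, the interpolant is the Bayes-optimal linear predictor for every design (see Patil et al., 2024, Proposition 3). The line $\beta=2\alpha$ is related to the doubling of convergence orders in kernel interpolation (Schaback, 1999). To our knowledge, it was not known that these are the only exceptional lines, or what interpolation can cost off them.

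**The necessity of overfitting.** Feldman (2020) shows that label memorization is necessary in long-tailed classification. Cheng et al. (2022) show that fitting below the noise level is necessary in Bayesian linear regression, and Cheng & Barber (2026) extend this to general priors and designs. These regression results cover more estimators than ours. However, they measure train error against the noise, and the bound of Cheng & Barber degrades with the norm of the whitened design matrix, which is infinite in the Gaussian powerlaw model. Theorem 1 compares train error with *test* error and has no design-dependent constant. Holzmüller (2021) and Ghosh & Belkin (2023) prove general bounds in the opposite direction, on the harm of fitting noise. One step of our proof adapts a leave-one-out argument that Mourtada (2022) uses for least squares.

**The reach of Gaussian universality.** The estimate behind (1) has been made rigorous under concentration hypotheses on quadratic forms of the features (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024; Defilippis et al., 2024). Gaussian predictions are known to fail in other settings (Pesce et al., 2023; Wen et al., 2025). Nakkiran et al. (2021) give a noisy non-Gaussian example in which more data hurts tuned ridge regression. Theorem 4 shows that even the qualitative prediction for the optimal fitting ratio can be reversed, with sub-Gaussian features and no noise.

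## 3 Preliminaries

An *eigenstructure* is a summable nonincreasing sequence $\lambda_i>0$ together with a nonzero $v\in\ell^2$. A *task* with this eigenstructure is an input distribution $\mu$ together with orthonormal functions $\phi_i\in L^2(\mu)$. Its kernel and target are

$$
K(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x'),\qquad f_*=\sum_i s_iv_i\phi_i,\qquad s_i\in\{\pm1\}.
$$

We observe $n$ i.i.d. inputs with labels $f_*(x_a)+\mathcal N(0,\sigma^2)$. KRR predicts $\mathbf k_x^\top(\mathbf K+\delta I)^{-1}\mathbf y$, where $\delta=0$ means the limit $\delta\to0^+$.

We write $\mathcal E_{\rm te}(n,\delta)$ and $\mathcal E_{\rm tr}(n,\delta)$ for the expected test and train mean squared errors. The test error includes $\sigma^2$. We set $\mathcal R=\mathcal E_{\rm tr}/\mathcal E_{\rm te}$ and $\mathcal E^*_{\rm te}=\inf_{\delta\ge0}\mathcal E_{\rm te}$.

**Signs.** Unless stated otherwise, errors are also averaged over independent uniform signs $s_i$. For Gaussian eigenfunctions this changes nothing, because the errors do not depend on the signs.

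**Definition 1.** An eigenstructure is an *$\alpha,\beta$ powerlaw*, for $\alpha,\beta>1$, if $\lambda_i=i^{-\alpha}$ and $v_i^2=i^{-\beta}$ for all $i$.

Simon et al. (2024) work in the range $\beta<2\alpha+1$. We use this restriction only in Theorems 1 and 4.

### 3.1 The errors in feature space

Let $\psi(x)=(\sqrt{\lambda_i}\,\phi_i(x))_i\in\ell^2$ and $\Lambda=\operatorname{diag}(\lambda_i)$, so that $\mathbb E\,\psi\psi^\top=\Lambda$. Conversely, every distribution on $\ell^2$ with second moment $\Lambda$ defines a task. Put

$$
\hat\Sigma=\frac1n\sum_{a=1}^n\psi(x_a)\psi(x_a)^\top,\qquad \rho=\frac\delta n,\qquad N=\rho(\hat\Sigma+\rho)^{-1},\qquad d_j=\frac{v_j^2}{\lambda_j}.
$$

At $\delta=0$, $N$ is the projection onto $\ker\hat\Sigma$. We always have $0\preceq N\preceq I$, and $I-N$ has rank at most $n$. The operator $N$ decreases when $\delta$ decreases, and also when a sample is added at fixed $\delta$.

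For a noiseless target $\theta^\top\psi$, the residual function of KRR is $(N\theta)^\top\psi$. Averaging over signs removes the cross terms between modes. The noiseless test and train errors are therefore

$$
T=\mathbb E\,Q(N),\quad\text{where } Q(N)=\sum_{i,j}\lambda_id_jN_{ij}^2,\qquad\quad \hat T=\mathbb E\sum_jd_j\|\hat\Sigma^{1/2}Ne_j\|^2. \tag{2}
$$

## 4 Some overfitting is obligatory for every input distribution

> **Theorem 1 (Obligatory overfitting without universality).** Let $\alpha>1$ and $1<\beta<2\alpha+1$. There is $c=c(\alpha,\beta)>0$ such that, for every task with $\alpha,\beta$ powerlaw eigenstructure and all $\sigma^2\ge0$, $n\ge1$ and $\delta>0$, we have $\mathcal R\le1$ and
> $$\mathcal E_{\rm te}-\sigma^2\ \ge\ c\,\big(1+n(1-\mathcal R)\big)^{-(\beta-1)}.$$

In words, a predictor with fitting ratio $\mathcal R$ gets the benefit of at most about $n(1-\mathcal R)$ samples. Since $1-\sqrt{\mathcal R}$ and $1-\mathcal R$ differ by at most a factor of two, the bound matches (1) in its dependence on both $n$ and $\mathcal R$. Nothing is assumed of the eigenfunctions beyond orthonormality. Rearranging gives the following.

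> **Corollary 1.** In the setting of Theorem 1, any ridge that achieves $\mathcal E_{\rm te}-\sigma^2\le Mn^{-(\beta-1)}$ has
> $$\mathcal R\le1-(c/M)^{1/(\beta-1)}+1/n.$$

The proof is in Appendix A. It writes the train–test gap as a sum of two nonnegative terms. One term controls the test error whenever $N$ fails to concentrate. The other is a Jensen gap, which a leave-one-out argument bounds from below for every distribution.

## 5 Interpolation is always optimal only when $\beta=\alpha$ or $\beta=2\alpha$

From here on we take $\sigma^2=0$.

### 5.1 The eigenstructures that guarantee optimality

> **Theorem 2 (When interpolation is always optimal).** For any eigenstructure, the following are equivalent.
>
> 1. For every task with this eigenstructure and every $n$, the ridge $\delta=0$ minimizes $\mathcal E_{\rm te}(n,\delta)$.
> 2. There are $a,b\ge0$ such that $v_i^2=a\lambda_i+b\lambda_i^2$ for all $i$.
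>
> In this case $\mathcal E_{\rm te}(n,\delta)$ is nondecreasing in $\delta$, and $\mathcal E^*_{\rm te}$ is nonincreasing in $n$. For powerlaws, the conditions hold exactly when $\beta\in\{\alpha,2\alpha\}$.

So on this two-parameter family, more fitting and more data never hurt, whatever the distribution. Of the whole region $\beta\ge\alpha$ predicted by (1), only the boundary and one interior line remain.

### 5.2 The worst-case cost of interpolation

Define

$$
\Gamma_n(\alpha,\beta)=\sup\ \mathcal E_{\rm te}(n,0)\big/\mathcal E^*_{\rm te},
$$

where the supremum is over all tasks with $\alpha,\beta$ powerlaw eigenstructure.

> **Theorem 3 (The cost of interpolation).** Let $\alpha,\beta>1$ and $u=|\beta-2\alpha|/\beta$. Then
> $$\Gamma_n(\alpha,\beta)=\begin{cases}\infty&\text{if }\beta<\alpha,\\ 1&\text{if }\beta\in\{\alpha,2\alpha\},\\ \Theta\big(n^{(\beta-1)u/2}\big)&\text{otherwise.}\end{cases}$$
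> Moreover, if $\beta>\alpha$, then every task with this eigenstructure satisfies
> $$\mathcal E_{\rm te}(n',\delta')\le\|v\|^{u}\,\mathcal E_{\rm te}(n,\delta)^{1-u/2}\qquad\text{for all }n'\ge n,\ \delta'\le\delta. \tag{3}$$

The threshold $\beta=\alpha$ thus keeps a meaning without universality. Below it, interpolation can be arbitrarily bad at a fixed $n$. Above it, interpolation retains at least the fraction $1-u/2>1/2$ of the tuned error exponent, and this fraction is best possible.

The two exceptional lines behave differently. The exponent of $\Gamma_n$ tends to zero as $\beta\to2\alpha$, but it tends to $(\alpha-1)/2$ as $\beta\downarrow\alpha$. Hence the Bayesian guarantee at $\beta=\alpha$ is unstable under any change of the target exponent.

Theorems 2 and 3 are proved in Appendix B.

## 6 Two Gaussians suffice to make overfitting harmful

The extremal tasks for Theorem 3 depend on $n$ and have heavy tails. One might hope that (1) remains qualitatively right for a fixed task with light tails. The next result rules this out.

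> **Theorem 4 (The fitting curve can be reversed).** Let $\alpha>1$, $\beta\in(1,2\alpha+1)\setminus\{\alpha,2\alpha\}$ and $\varepsilon\in(0,1)$. There is a noiseless task with $\alpha,\beta$ powerlaw eigenstructure, in which $\psi$ is a mixture of two centered Gaussians, with the following property. Along an infinite sequence of $n$, we have $\mathcal E^*_{\rm te}=O(n^{-(\beta-1)})$ and
> $$\frac{\mathcal E_{\rm te}}{\mathcal E^*_{\rm te}}\ \ge\ \min\Big\{\frac{1-\varepsilon}{\mathcal R},\ \frac1\varepsilon\Big\}\qquad\text{for every }\delta\ge0. \tag{4}$$
> In particular, every optimal ridge has $\mathcal R\ge1-\varepsilon$, and interpolation loses a factor of at least $1/\varepsilon$. The same holds for each fixed choice of the signs $s_i$.

When $\beta>\alpha$, equation (1) predicts an optimal fitting ratio of zero for this task. The true value is nearly one.

The factor $1/\mathcal R$ in (4) is the largest possible. Train error is nondecreasing in $\delta$ and never exceeds test error. So on any task, a ridge below the optimal one has

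$$
\mathcal E_{\rm te}=\mathcal E_{\rm tr}/\mathcal R\le\mathcal E^*_{\rm te}/\mathcal R.
$$

The construction is in Appendix C. It correlates sparse triples of modes within the common mixture component, and the rare component restores the covariance to $\Lambda$. In each triple, KRR leaks signal between two modes. The leak cancels at one positive ridge and is costly at smaller ridges. It can be made to dominate the other errors whenever $\alpha$ and $\beta-\alpha$ are distinct and nonzero, that is, off the two lines.

## 7 Discussion

The claim that overfitting is obligatory has two parts with different scope. The need for a train–test gap follows from powerlaw eigenstructure alone, and the Gaussian model gets the tradeoff right up to a constant. The optimality of interpolation also depends on the eigenfunctions, except when $\beta\in\{\alpha,2\alpha\}$.

This does not contradict the theorems of Simon et al. (2024), which concern their risk estimate. It shows that the agreement they observed on image data is evidence about the eigenfunctions of those tasks as well as their exponents.

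Our results have two limits. The positive results average over the signs of the target, and Theorem 4 holds along a subsequence of sample sizes. We do not know whether Theorem 1 holds for each fixed sign pattern, or whether one task can satisfy (4) for all large $n$.

## References

- C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.
- C. Cheng, J. Duchi and R. Kuditipudi. Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*, 2022.
- C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 2024.
- L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
- V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.
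- N. Ghosh and M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. *SIAM Journal on Mathematics of Data Science*, 2023.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
- D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*, 2020.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- J. Long, X. Peng and L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.
- T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.
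- P. Nakkiran, P. Venkat, S. Kakade and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.
- P. Patil, J.-H. Du and R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233, 2024.
- L. Pesce, F. Krzakala, B. Loureiro and L. Stephan. Are Gaussian data all you need? The extents and limits of universality in high-dimensional generalized linear estimation. *ICML*, 2023.
- D. Richards, J. Mourtada and L. Rosasco. Asymptotics of ridge(less) regression under general source condition. *AISTATS*, 2021.
- R. Schaback. Improved error bounds for scattered data interpolation by radial basis functions. *Mathematics of Computation*, 1999.
- J. B. Simon, D. Karkada, N. Ghosh and M. Belkin. More is better in modern machine learning: when infinite overparameterization is optimal and overfitting is obligatory. *ICLR*, 2024. arXiv:2311.14646.
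- M. Velikanov, M. Panov and D. Yarotsky. Generalization error of spectral algorithms. arXiv:2403.11696, 2024.
- G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.
- D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

## A Proof of Theorem 1

Throughout the appendices, $c$ and $C$ denote positive constants that depend only on $\alpha,\beta$. Subscripts indicate further dependence.

### A.1 Basic estimates

For $\rho>0$, put $m=\rho^{-1/\alpha}$ and $\mathcal L_j=\lambda_j/(\lambda_j+\rho)$. Comparison with an integral gives the first bound below. The second holds for $m\ge1$ and $\beta<2\alpha+1$:

$$
\sum_j\mathcal L_j\le Cm,\qquad \sum_jv_j^2(1-\mathcal L_j)^2\le\sum_jj^{-\beta}\min\{1,(j/m)^{2\alpha}\}\le Cm^{1-\beta}. \tag{5}
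$$

Since $(I-N)^2\preceq\hat\Sigma/\rho$ and $\lambda_1=1$, every vector $\theta$ satisfies

$$
\|\Lambda^{1/2}N\theta\|^2\le2\theta^\top\Lambda\theta+2\rho^{-1}\theta^\top\hat\Sigma\theta. \tag{6}
$$

In particular, $T$ is finite when $\delta>0$.

**Lemma 1.** *Let $\delta\ge0$ and $z=\mathbb E\operatorname{tr}(I-N)$. Then $z\le n$ and $T\ge c(1+z)^{1-\beta}$.*

*Proof.* The first claim holds because $I-N$ is a contraction of rank at most $n$. The numbers $1-\mathbb EN_{jj}$ are nonnegative and sum to $z$, so at most $2z$ of them exceed $1/2$. Hence

$$
T\ge\sum_jv_j^2(\mathbb EN_{jj})^2\ge\frac14\sum_{j>2z}j^{-\beta}. \qquad\blacksquare
$$

### A.2 The train–test gap

Let $H=\Lambda+\rho$, $N_0=\rho H^{-1}$ and $\Delta_j=\mathbb EN_{jj}-(1-\mathcal L_j)$.

**Lemma 2.** *Every $\Delta_j$ is nonnegative, and $T-\hat T=G_1+G_2$, where*

$$
G_1=\sum_jd_j\,\mathbb E\|H^{1/2}(N-N_0)e_j\|^2,\qquad G_2=\rho\sum_jd_j\Delta_j.
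$$

*Proof.* A positive definite operator $M$ satisfies $(M^{-1})_{jj}\ge1/M_{jj}$. Thus $N_{jj}\ge\rho/(\hat\Sigma_{jj}+\rho)$, and Jensen's inequality gives $\Delta_j\ge0$.

Expanding with $HN_0=\rho I$ and $\hat\Sigma N=\rho(I-N)$ gives

$$
N(\Lambda-\hat\Sigma)N=(N-N_0)H(N-N_0)+\rho(N-N_0).
$$

Take the $j$th diagonal entry, multiply by $d_j$, take expectations and sum over $j$. ∎

**Lemma 3.** *Let $J$ be a finite set of indices with $\lambda_j\le\rho$, and let $\ell=\sum_{j\in J}\mathcal L_j$. Then*

$$
\sum_{j\in J}\Delta_j\ge\frac{\ell(\ell-1)}{2n+1+\ell}.
$$

*Proof.* Let $\psi_1,\psi_2,\dots$ be the feature vectors restricted to $J$. Put $M_k=\sum_{a\le k}\psi_a\psi_a^\top$ and $N'=\delta(M_n+\delta)^{-1}$. The Schur complement formula gives $N_{JJ}\succeq N'$. Together with the argument of Lemma 2, this shows that

$$
\Delta'_j:=\mathbb EN'_{jj}-(1-\mathcal L_j)\in[0,\Delta_j].
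$$

Let $\Delta'=\sum_{j\in J}\Delta'_j$. Then $\mathbb E\operatorname{tr}M_n(M_n+\delta)^{-1}=\ell-\Delta'$, so $\Delta'\le\ell$.

Draw one more sample and let $\xi=\psi_{n+1}^\top(M_n+\delta)^{-1}\psi_{n+1}$. Using $\lambda_j\le\rho$,

$$
\mathbb E\xi=\frac1n\sum_{j\in J}\frac{\lambda_j}\rho\,(1-\mathcal L_j+\Delta'_j)\le\frac{\ell+\Delta'}n.
$$

The quantity $\operatorname{tr}M(M+\delta)^{-1}$ increases with $M$. By the Sherman–Morrison formula, exchangeability and concavity,

$$
\ell-\Delta'\le\mathbb E\operatorname{tr}M_{n+1}(M_{n+1}+\delta)^{-1}=(n+1)\,\mathbb E\frac\xi{1+\xi}\le\frac{(n+1)(\ell+\Delta')}{n+\ell+\Delta'}.
$$

Rearranging gives $\ell^2-\ell\le\Delta'(2n+1+\Delta')\le\Delta'(2n+1+\ell)$. ∎

### A.3 Completing the proof

Take $J=\{j:m<j\le2m\}$. On this set, $(1+2^\alpha)^{-1}\le\mathcal L_j\le\frac12$ and $\rho d_j\ge(2m)^{-\beta}$. So there is $m_0=m_0(\alpha)\ge1$ such that, for $m\ge m_0$, Lemma 3 gives

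$$
G_2\ge c\,m^{1-\beta}\min\{1,m/n\}.
$$

Writing $N=N_0+(N-N_0)$ and using (5) gives $T\le Cm^{1-\beta}+2G_1$. Also $z\le\sum_j\mathcal L_j\le Cm$, because $\Delta_j\ge0$. For $m\ge m_0$, it follows that

$$
\frac{T-\hat T}T\ge\frac{G_1+G_2}{2G_1+Cm^{1-\beta}}\ge c\min\{1,m/n\}\ge c\,\frac zn. \tag{7}
$$

We now add the noise. By linearity,

$$
\mathcal E_{\rm te}=T+\sigma^2(1+V),\qquad \mathcal E_{\rm tr}=\hat T+\sigma^2\hat V,
$$

where $0\le V<\infty$ and

$$
\hat V=\tfrac1n\,\mathbb E\operatorname{tr}\,\delta^2(\mathbf K+\delta)^{-2}\le\tfrac1n\,\mathbb E\operatorname{tr}\,\delta(\mathbf K+\delta)^{-1}=1-z/n.
$$

Hence $1+V-\hat V\ge(z/n)(1+V)$. With Lemma 2, this shows that $\mathcal R\le1$ always. With (7), it shows that $1-\mathcal R\ge cz/n$ when $m\ge m_0$. When $m<m_0$, we have $z\le Cm_0$.

In both cases $1+z\le C(1+n(1-\mathcal R))$. Since $\mathcal E_{\rm te}-\sigma^2\ge T$, Lemma 1 finishes the proof. ∎

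## B Proofs of Theorems 2 and 3

### B.1 Imitating an arbitrary training distribution

Let $F$ be a finite set of indices, and let $\nu$ be a finitely supported distribution on $\mathbb R^F\subset\ell^2$. Write $Q_\nu(n,\delta)$ for $\mathbb EQ(N)$ when the training features are drawn from $\nu$.

**Lemma 4.** *Fix an eigenstructure, $\nu$, $n$ and $\eta>0$. There are a task with this eigenstructure and a number $\zeta>0$ such that*

$$
|\mathcal E_{\rm te}(n,\zeta^2\delta)-Q_\nu(n,\delta)|\le\eta\qquad\text{for all }\delta\ge0.
$$

*Proof.* Let $S_\nu$ be the second moment of $\nu$, and choose $\zeta$ with $\zeta^2S_\nu\preceq\Lambda_F$. For a small $\pi>0$, choose $\pi_i>0$ for $i\notin F$ with sum $\pi/2$. Draw $\psi$ as follows.

- With probability $1-\pi$, it is $\zeta$ times a draw from $\nu$.
- With probability $\pi/2$, it is a centered Gaussian on $\mathbb R^F$ with covariance $\frac2\pi(\Lambda_F-(1-\pi)\zeta^2S_\nu)$.
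- With probability $\pi_i$, it is $\sqrt{\lambda_i/\pi_i}\,e_i$.

The second moment is $\Lambda$. For every sample, $N$ consists of one block on $F$ and diagonal entries elsewhere. Hence

$$
Q(N)\le\sum_{i,j\in F}\lambda_id_j+\|v\|^2,
$$

a bound that does not depend on $\pi$. All $n$ samples are of the first type with probability at least $1-n\pi$, so a small enough $\pi$ works. ∎

### B.2 Proof of Theorem 2

Suppose condition 2 holds. Then

$$
Q(N)=a\operatorname{tr}(\Lambda N^2)+b\,\|\Lambda^{1/2}N\Lambda^{1/2}\|_F^2.
$$

The Frobenius norm is monotone on positive semidefinite operators. So $Q$ decreases whenever both $N$ and $N^2$ decrease. This happens when $\delta$ decreases, because all the operators are functions of the same $\hat\Sigma$. It also happens when a sample is added at $\delta=0$, because then $N=N^2$. This proves condition 1 and both monotonicity claims.

Now suppose condition 2 fails. The points $(\lambda_i,d_i)$ cannot all lie on a line $d=a+b\lambda$ with $b\ge0$, since that would force $a=\lim_id_i\ge0$. They cannot all lie on a vertical line either, since $\lambda_i\to0$. So there is a set $F$ of three indices for which one of the following holds:

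- the three points are not collinear; or
- they lie on a line of negative slope, and their $\lambda_i$ are not all equal.

Work in $\mathbb R^F$, with $D=\operatorname{diag}(d_i)$ and $p=(1,1,1)/\sqrt3$. In the first case, $p,\Lambda p,Dp$ are linearly independent. In the second, the components of $\Lambda p$ and $Dp$ orthogonal to $p$ are nonzero and point in opposite directions. In either case there is a unit vector $q\perp p$ with $q^\top\Lambda p>0>q^\top Dp$.

Extend matrices on $\mathbb R^F$ by the identity outside $F$. For small $t>0$,

$$
Q(pp^\top+tqq^\top)-Q(pp^\top)=2t\,(q^\top\Lambda p)(q^\top Dp)+O(t^2)<0.
$$

Complete $p,q$ to an orthonormal basis $p,q,r$, and let $\nu$ be uniform on $\{q,Mr\}$. At fixed $\rho\ge0$, as $n\to\infty$, almost surely

$$
N\to pp^\top+\frac{2\rho}{2\rho+1}qq^\top+\frac{2\rho}{2\rho+M^2}rr^\top.
$$

Choose $\rho>0$ small, then $M$ large, then $n$ large. Bounded convergence gives $Q_\nu(n,n\rho)<Q_\nu(n,0)$. By Lemma 4, condition 1 fails. ∎

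### B.3 Proof of Theorem 3

The case $\beta\in\{\alpha,2\alpha\}$ of the formula for $\Gamma_n$ is Theorem 2.

**The case $\beta<\alpha$.** Let $\nu$ be the point mass at $e_1+e_k$. At zero ridge $N_{1k}=-1/2$, so $Q_\nu(n,0)\ge d_k/4$. This tends to infinity with $k$. On the other hand, $Q_\nu(n,\delta)\to\|v\|^2$ as $\delta\to\infty$. Lemma 4 gives $\Gamma_n=\infty$.

**The upper bound for $\beta>\alpha$.** Here $0\le u<1$. Let $w_i=i^{-\beta/2}$. Since $N$ is symmetric,

$$
Q(N)=\sum_{i,j}w_i^{1+u}w_j^{1-u}N_{ij}^2.
$$

Define

$$
Q_0(N)=\sum_{i,j}w_iw_jN_{ij}^2=\|\operatorname{diag}(w)^{1/2}N\operatorname{diag}(w)^{1/2}\|_F^2.
$$

This is monotone in $N\succeq0$. Symmetrizing in $i,j$ and applying the AM–GM inequality gives $Q_0(N)\le Q(N)$.

For the reverse direction, $N^2\preceq N$ and Cauchy–Schwarz give

$$
\sum_{i,j}w_i^2N_{ij}^2\le\sum_iw_i^2N_{ii}\le\|v\|\Big(\sum_iw_i^2N_{ii}^2\Big)^{1/2}\le\|v\|\,Q_0(N)^{1/2}.
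$$

Hölder's inequality then gives

$$
Q(N)\le Q_0(N)^{1-u}\Big(\sum_{i,j}w_i^2N_{ij}^2\Big)^u\le\|v\|^uQ_0(N)^{1-u/2}.
$$

Therefore $0\preceq N'\preceq N\preceq I$ implies $Q(N')\le\|v\|^uQ(N)^{1-u/2}$. Taking expectations over nested samples and applying Jensen's inequality proves (3).

Lemma 1 gives $\mathcal E_{\rm te}(n,\delta)\ge cn^{1-\beta}$ for every $\delta$. With (3), this yields $\Gamma_n\le Cn^{(\beta-1)u/2}$.

**The lower bound for $\beta>\alpha$.** Let $n\ge2$ and $k>n$, and set

$$
y=\lceil n^{1-1/\beta}\rceil\in[2,n],\qquad h=n^{(1-\beta)/4}.
$$

For a small $\kappa>0$, let $\nu$ assign

- probability $1/4$ to $a_1=e_1+he_k$;
- probability $1/4$ to $a_2=\kappa(e_y+e_k)$;
- probability $1/(4\sqrt{in})$ to $e_i$, for each $2\le i\le n$ with $i\ne y$;
- the remaining probability to $0$.

Take $\delta=\kappa\to0$. Since $\|a_2\|^2/\delta\to0$, the operator $N$ tends to the projection orthogonal to all drawn vectors other than $a_2$. If $a_1$ is drawn, this limit has $N_{11}\le h^2$. Consequently

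$$
\lim_{\kappa\to0}Q_\nu(n,\kappa)\le h^4+(3/4)^n+d_k+\lambda_k+y^{-\beta}+\sum_{i\le n}i^{-\beta}e^{-\sqrt{n/i}/4}+\sum_{i>n}i^{-\beta}.
$$

We have $e^{-\sqrt{n/i}/4}\le C(i/n)^\beta$, and $d_k+\lambda_k\to0$ as $k\to\infty$. So for large $k$ and small $\kappa$, we get $Q_\nu(n,\kappa)\le Cn^{1-\beta}$.

Now take $\delta=0$. With probability at least $1/8$, both $a_1$ and $a_2$ are drawn. On the coordinates $(1,y,k)$, the operator $N$ is then the projection onto the span of $(h,1,-1)$. Hence $N_{1y}^2\ge h^2/9$, and

$$
Q_\nu(n,0)\ge c\,h^2w_y^{1-u}\ge c\,n^{-(\beta-1)(1-u/2)}.
$$

Lemma 4 gives $\Gamma_n\ge cn^{(\beta-1)u/2}$. ∎

## C Proof of Theorem 4

Fix the signs $s_j$. All estimates below are uniform in them, so they also hold after averaging. For a finite set $B$ of indices, let $\theta_B=\sum_{j\in B}s_jv_j\lambda_j^{-1/2}e_j$. We use one external result.

**Fact** (Koltchinskii & Lounici, 2017). *Let $\xi$ be a centered random vector in a separable Hilbert space, with trace-class covariance $\Sigma\preceq I$. Suppose $\mathbb Ee^{w^\top\xi}\le e^{\kappa w^\top\Sigma w/2}$ for all $w$. Then for $t\ge1$, with probability at least $1-e^{-t}$, the empirical second moment of $n$ independent copies is within*

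$$
C_\kappa\Big(\sqrt{(\operatorname{tr}\Sigma+t)/n}+(\operatorname{tr}\Sigma+t)/n\Big)
$$

*of $\Sigma$ in operator norm.*

### C.1 A block of three modes

For $0<h\le1$, define

$$
A=a_1a_1^\top+a_2a_2^\top,\qquad a_1=(h^{-1},1,2),\qquad a_2=(0,1,1).
$$

Then $A+I\preceq16\operatorname{diag}(h^{-2},1,1)$. The Gram matrix of $a_1,a_2$ has determinant $2h^{-2}+1$ and trace $h^{-2}+7$. So both nonzero eigenvalues of $A$ are at least $1/3$.

Let $N^A(t)=t(A+t)^{-1}$, extended continuously to $t=0$. Cramer's rule gives

$$
N^A_{12}(t)=\frac{h(1-t)}{2+t+h^2(1+7t+t^2)},\qquad N^A_{11}(t)=\frac{h^2(1+7t+t^2)}{2+t+h^2(1+7t+t^2)}.
$$

Since $0\preceq N^A\preceq I$, for $t\in[0,1]$ we obtain

$$
N^A_{12}(1)=0,\qquad N^A_{12}(t)\ge\frac{h(1-t)}{12},\qquad N^A_{13}(t)^2\le N^A_{11}(t)\le5h^2. \tag{8}
$$

For an integer $m$, write $\rho(m)=(2m)^{-\alpha}/16$.

**Lemma 5.** *For every $\tau\in(0,1)$ there are $L\ge1$ and $h\in(0,1]$ with the following property. For every $m\ge L$, there are $\lfloor m/L\rfloor$ disjoint ordered triples $B$ of indices in $(m/L,2m]$ such that $\rho(m)(A+I)\preceq\Lambda_B$ and*

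$$
\sum_B\|\Lambda_B^{1/2}N^A(1)\theta_B\|^2\le\tau m^{1-\beta},
$$

$$
\sum_B\|\Lambda_B^{1/2}N^A(t)\theta_B\|^2\ge\tau^{-1}m^{1-\beta}\qquad\text{for }0\le t\le1-\tau.
$$

*Proof.* Let $\alpha_+$ and $\alpha_-$ be the larger and the smaller of $\alpha$ and $\beta-\alpha$. By hypothesis, $\alpha_+>\alpha_-\ne0$. Choose $0<\chi<1/\max\{\beta,\alpha_+\}$ and set

$$
(\chi_1,\chi_2,\chi_3)=\begin{cases}(1,\chi,0)&\text{if }\alpha_->0,\\(1,0,\chi)&\text{if }\alpha_-<0.\end{cases}
$$

In both cases $\alpha_-\chi_2>\alpha_-\chi_3$.

We can also arrange that $\alpha_++\alpha_-\chi_2-1>(\beta-1)/2$. If $\alpha_-<0$, this reads $\alpha-1>(\beta-1)/2$, which holds because $\alpha>\beta>1$. If $\alpha_->0$, take $\chi$ close to $1/\beta$ and use

$$
\alpha_++\frac{\alpha_-}\beta-1-\frac{\beta-1}2=\frac{(\alpha_+-\alpha_-)(\beta-1)}{2\beta}>0.
$$

Since $\beta<2\alpha+1$, both $(\beta-1)/2$ and $\alpha_++\alpha_-\chi_3-1$ are less than $\alpha$. So there is a number $q$ with

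$$
\max\Big\{\frac{\beta-1}2,\ \alpha_++\alpha_-\chi_3-1\Big\}<q<\min\{\alpha,\ \alpha_++\alpha_-\chi_2-1\}.
$$

Set $h^2=L^{-q}$. For $l=1,\dots,\lfloor m/L\rfloor$, let the $l$th triple have $i$th index $\lfloor mL^{-\chi_i}\rfloor+l$. This index lies in $(mL^{-\chi_i},2mL^{-\chi_i}]$, so the triples are disjoint for large $L$. Moreover,

$$
\Lambda_B\succeq16\rho(m)\operatorname{diag}(L^\alpha,1,1)\succeq\rho(m)(A+I).
$$

Label the modes of a triple by their positions $i,j\in\{1,2,3\}$. Up to constant factors, $\lambda_id_j$ equals $m^{-\beta}L^{\alpha\chi_i+(\beta-\alpha)\chi_j}$. By (8), the quantity $m^\beta\lambda_id_jN^A_{ij}(t)^2$ is therefore at most a constant times

- $L^{\beta-2q}$ for the entry $(1,1)$;
- $L^{\alpha_++\alpha_-\chi_3-q}$ for the entries $(1,3)$ and $(3,1)$;
- $L^{\chi\max\{\beta,\alpha_+\}}$ for $i,j\in\{2,3\}$.

All three exponents are less than $1$.

The entries $(1,2)$ and $(2,1)$ contribute to different coordinates of $\Lambda_B^{1/2}N^A\theta_B$. They vanish at $t=1$. In general, their two quantities sum to at least $c(1-t)^2L^{\alpha_++\alpha_-\chi_2-q}$, and this exponent exceeds $1$.

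By the triangle inequality, there is $g>0$ such that

$$
\|\Lambda_B^{1/2}N^A(1)\theta_B\|\le CL^{1/2-g}m^{-\beta/2},
$$

$$
\|\Lambda_B^{1/2}N^A(t)\theta_B\|\ge\big(c(1-t)L^{g}-C\big)L^{1/2}m^{-\beta/2}.
$$

The number of triples is between $m/(2L)$ and $m/L$. Taking $L$ large proves the lemma. ∎

### C.2 The task

Fix a small $\tau$, and take $L$ and $h$ from Lemma 5. Choose integers $m_1,m_2,\dots$ with $m_1$ large and $m_{k+1}\ge e^{m_k}$. Call the triples given by Lemma 5 for $m=m_k$ the triples of *stage $k$*. Different stages are disjoint. Call an index *plain* if it lies in no triple. A *block* is a triple or a single plain index.

Define a block diagonal operator $S$ by

$$
S_B=\rho(m_k)\,(A+m_k^{-1}I)\ \text{ on triples of stage }k,\qquad S_{jj}=\lambda_j\ \text{ on plain indices.}
$$

Then $S\preceq\Lambda$. We will choose a small $\eta\in(0,\frac12]$ and then a large integer $K$. With $\pi=\eta/(4K)$, let

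$$
\psi\sim(1-\pi)\,\mathcal N(0,S)+\pi\,\mathcal N\big(0,\,S+(\Lambda-S)/\pi\big).
$$

This distribution has second moment $\Lambda$. We call its two components *common* and *rare*.

The distribution is invariant under a change of sign of any collection of blocks. Averaging over these sign changes gives

$$
\mathcal E_{\rm te}=\mathbb E\sum_B\|\Lambda^{1/2}N\theta_B\|^2,\qquad\mathcal E_{\rm tr}=\mathbb E\sum_B\|\hat\Sigma^{1/2}N\theta_B\|^2, \tag{9}
$$

where the sums run over all blocks.

From now on $m=m_k$, $n=Km$ and $\rho_0=\rho(m)$. The notation $o(\cdot)$ refers to $k\to\infty$ with all other parameters fixed. A triple is *old*, *current* or *later* according as its stage is less than, equal to or greater than $k$. Old indices are at most $2\log m$.

**A good event.** Let $\hat S=\frac1n\sum_{a\text{ common}}\psi(x_a)\psi(x_a)^\top$. Let $\Omega$ be the event that at most $\eta m/2$ samples are rare and

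$$
-\eta(S+\rho)\preceq\hat S-S\preceq\eta(S+\rho)\qquad\text{for all }\rho\ge\eta\rho_0. \tag{10}
$$

We claim that $\mathbb P(\Omega^c)\le2e^{-\eta m/12}$ if $K$ is large enough in terms of $\eta$.

The number of rare samples has mean $\eta m/4$. By Chernoff's bound, it exceeds $\eta m/2$ with probability at most $e^{-\eta m/12}$. It suffices to check (10) at $\rho=\eta\rho_0$. Condition on which samples are rare, and apply the Fact with $t=m$ to the common vectors $(S+\eta\rho_0)^{-1/2}\psi$. By $S\preceq\Lambda$ and (5), their covariance has trace at most $C\eta^{-1/\alpha}m$. So their empirical second moment is accurate to $\eta/2$ for large $K$. Normalizing by $n$ instead of the number of common samples adds at most $\eta/2$. This proves the claim.

### C.3 Train and test error nearly agree at $\rho_0$

Define

$$
\mathcal B=\sum_{j\text{ plain}}v_j^2\Big(\frac{\rho_0}{\lambda_j+\rho_0}\Big)^2.
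$$

All indices in $(2m,4m]$ are plain for large $k$. Together with (5), this gives

$$
cm^{1-\beta}\le\mathcal B\le Cm^{1-\beta}, \tag{11}
$$

with constants that do not depend on $\tau$.

**Lemma 6.** *If $\eta$ is small enough, then for all large $k$ the errors at $\rho=\rho_0$ satisfy*

$$
\mathcal E_{\rm te}\le\mathcal B+2\tau m^{1-\beta},\qquad\mathcal E_{\rm tr}\ge\mathcal B-\tau m^{1-\beta}.
$$

*Proof.* In this proof, let

$$
H=S+\rho_0,\qquad N_0=\rho_0H^{-1},\qquad W=H^{-1/2}(\hat\Sigma+\rho_0)H^{-1/2}.
$$

For each block, put

$$
g_B=\rho_0H^{-1/2}\theta_B,\qquad Y_B=H^{1/2}(N-N_0)\theta_B=(W^{-1}-I)g_B.
$$

The vectors $g_B$ are mutually orthogonal.

A triple of stage $k'$ has $\Lambda_B\preceq16(2L)^\alpha\rho(m_{k'})I$. Hence every block other than an old triple satisfies

$$
\Lambda_B\preceq C_LH_B,\qquad\|g_B\|^2\le C_Lm^{-2\alpha}\sum_{j\in B}j^{2\alpha-\beta}. \tag{12}
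$$

Old triples satisfy (12) with an extra factor $\log m$, because $S_B\succeq\rho(m_{k'})I/m_{k'}$. Their total contribution to $\sum_B\|g_B\|^2$ is thus at most $m^{-2\alpha}$ times a power of $\log m$. Since $\beta<2\alpha+1$, this is smaller than $m^{1-\beta}$ by a power of $m$.

*Step 1: high indices.* On $\Omega$ we have $\hat\Sigma+\rho_0\succeq H/2$. From

$$
N-N_0=H^{-1}S-(\hat\Sigma+\rho_0)^{-1}\hat\Sigma
$$

we get $\|Y_B\|\le\|S^{1/2}\theta_B\|+\sqrt2\,\|\hat\Sigma^{1/2}\theta_B\|$. Therefore, for $U\ge2$,

$$
\mathbb E\,1_\Omega\sum_{B\subset(Um,\infty)}\|Y_B\|^2\le6\sum_{j>Um}v_j^2\le C(Um)^{1-\beta}. \tag{13}
$$

For $2\le U\le m$ and large $k$, no block straddles $Um$.

*Step 2: low indices.* Let $W_1=H^{-1/2}(\hat S+\rho_0)H^{-1/2}$. On $\Omega$, we have $\|W_1^{-1}-I\|\le2\eta$. Also, $E=W_1^{-1}-W^{-1}$ satisfies $0\preceq E\preceq2I$ and has rank at most $\eta m$.

The ratios $\|Eg_B\|^2/\|g_B\|^2$ are each at most $4$, and by orthogonality they sum to at most $4\eta m$. So over any collection of blocks, $\sum\|Eg_B\|^2$ is at most four times the sum of the $\lceil\eta m\rceil$ largest values of $\|g_B\|^2$. With $\gamma=\min\{1,2\alpha+1-\beta\}$ and $U$ fixed, (12) gives, on $\Omega$,

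$$
\sum_{B\subset[1,Um]}\|Y_B\|^2\le\big(C_{L,U}\,\eta^\gamma+o(1)\big)m^{1-\beta}. \tag{14}
$$

*Step 3: old coordinates.* Let $\Pi$ be the projection onto the coordinates of old triples. Its rank is at most $2\log m$. Take $U'=m^{1/(2\alpha)}$. On $\Omega$ we have $\|W^{-1}-I\|\le1$, so

$$
\sum_{B\subset[1,U'm]}\|\Pi Y_B\|^2\le2\log m\max_{B\subset[1,U'm]}\|g_B\|^2\le C_L(\log m)^{C}\big(m^{-2\alpha}+m^{1-\beta-\beta/(2\alpha)}\big).
$$

The remaining blocks are covered by (13) with $U'$ in place of $U$. Hence

$$
\mathbb E\,1_\Omega\sum_B\|\Pi Y_B\|^2=o(m^{1-\beta}/\log m).
$$

By (12) and its version for old triples,

$$
\|\Lambda^{1/2}(N-N_0)\theta_B\|^2\le C_L\big(\|Y_B\|^2+\log m\,\|\Pi Y_B\|^2\big).
$$

Now let $\omega>0$. Choose $U$ large and then $\eta$ small. Steps 1–3 show that, for large $k$,

$$
\mathbb E\,1_\Omega\sum_B\Big(\|Y_B\|^2+\|\Lambda^{1/2}(N-N_0)\theta_B\|^2\Big)\le\omega m^{1-\beta}. \tag{15}
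$$

*Step 4: test error.* Consider $\sum_B\|\Lambda^{1/2}N_0\theta_B\|^2$.

- Plain indices contribute exactly $\mathcal B$.
- On current triples, $N_0=N^A(1)+O(1/m)$. By Lemma 5, they contribute at most $(\tau+o(1))m^{1-\beta}$.
- Old triples contribute at most $C_L\log m\sum_{B\text{ old}}\|g_B\|^2=o(m^{1-\beta})$.
- Each later triple contributes at most $C_L\sum_{j\in B}v_j^2$, for a total of $o(m^{1-\beta})$.

It remains to control $\Omega^c$. Within each mixture component, $\sum_B(\theta_B^\top\psi)^2$ is a nonnegative Gaussian quadratic form with mean at most $\|v\|^2/\pi$. Its second moment is therefore at most $3\|v\|^4/\pi^2$. By (6) and Cauchy–Schwarz, the event $\Omega^c$ contributes at most

$$
C_\pi m^\alpha\,\mathbb P(\Omega^c)^{1/2}=o(m^{1-\beta})
$$

to the test error. For small $\omega$, equation (15) and Minkowski's inequality give the first claim.

*Step 5: train error.* Keep only the plain blocks $B=\{j\}$ with $j\le Um$. On $\Omega$, we have $\hat S\preceq\hat\Sigma$ and $\hat S\preceq2H$. Together with (10), this gives

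$$
\|\hat\Sigma^{1/2}N\theta_B\|\ge\|\hat S^{1/2}N_0\theta_B\|-\sqrt2\,\|Y_B\|,
$$

$$
\|\hat S^{1/2}N_0\theta_B\|^2\ge\|S^{1/2}N_0\theta_B\|^2-\eta\|g_B\|^2.
$$

Summed over these blocks, the last expression is at least $\mathcal B-(CU^{1-\beta}+C_U\eta)m^{1-\beta}$. Take $\omega$ small, then $U$ large, then $\eta$ small. Equation (15) and Minkowski's inequality give the second claim. ∎

### C.4 Smaller ridges are much worse

**Lemma 7.** *If $\eta$ is small enough, then for all large $k$ and all $0\le\rho\le(1-\tau)\rho_0$, we have $\mathcal E_{\rm te}\ge m^{1-\beta}/(2\tau)$.*

*Proof.* Write $\rho=t\rho_0$. We first show that, uniformly in $t\in[0,1]$,

$$
\mathbb E\,1_\Omega\sum_{B\text{ current}}\|N_{BB}-N^A(t)\|_F^2\le(C\eta+o(1))\,m. \tag{16}
$$

Let $N_1(t)=\rho(\hat S+\rho)^{-1}$, with the usual convention at $t=0$. On $\Omega$, the operator $N_1-N$ is a positive contraction of rank at most $\eta m$, so $\|N_1-N\|_F^2\le\eta m$. It therefore suffices to prove (16) with $N_1$ in place of $N$. We bound each of the at most $m$ terms.

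*Case $t\ge\eta$.* By (10), $N_1$ is within $2\eta$ of $\rho(S+\rho)^{-1}$ in operator norm. The block of the latter on $B$ is $t(A+t+m^{-1})^{-1}$, which is within $1/(\eta m)$ of $N^A(t)$.

*Case $t<\eta$.* Let $w_0$ be a unit vector spanning $\ker A$, placed on the coordinates $B$. Then $\|N^A(t)-w_0w_0^\top\|\le3\eta$. On $\Omega$,

$$
N_1(t)\preceq N_1(\eta)\preceq2\eta\rho_0(S+\eta\rho_0)^{-1}.
$$

So every unit vector $w\perp w_0$ supported on $B$ has $\|N_1w\|^2\le w^\top N_1w\le6\eta$.

For $w_0$ itself, let $\mathbf K_1$ be the Gram matrix of the $n'\le n$ common samples. Let $\xi$ be the vector of their inner products with $w_0$. Then

$$
\|(I-N_1)w_0\|^2\le\xi^\top\mathbf K_1^{-1}\xi,\qquad\xi\sim\mathcal N\big(0,(\rho_0/m)I\big).
$$

For large $k$, the indices in $(2n,5n]$ are plain. Using only these coordinates gives $\mathbf K_1\succeq(5n)^{-\alpha}ZZ^\top$, where $Z$ is an $n'\times3n$ standard Gaussian matrix independent of $\xi$. The inverse Wishart mean is $\mathbb E\operatorname{tr}(ZZ^\top)^{-1}=n'/(3n-n'-1)\le1$. Hence

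$$
\mathbb E\|(I-N_1)w_0\|^2\le(5n)^\alpha\rho_0/m=o(1).
$$

This proves (16).

To finish, keep in (9) only the current blocks $B$, and for each of them only the coordinates in $B$. Any $3\times3$ matrix $X$ satisfies $\|\Lambda_B^{1/2}X\theta_B\|^2\le C_Lm^{-\beta}\|X\|_F^2$. By Lemma 5, equation (16) and Minkowski's inequality,

$$
\sqrt{\mathcal E_{\rm te}}\ge\Big(\sqrt{\mathbb P(\Omega)/\tau}-\sqrt{C_L\eta+o(1)}\Big)m^{(1-\beta)/2}.
$$

Taking $\eta$ small proves the lemma. ∎

### C.5 Completing the proof

The parameters are chosen in the order $\tau,L,\eta,K,\pi$. None depends on $k$, so the task is fixed. By Lemma 6 and (11),

$$
\mathcal E^*_{\rm te}\le\mathcal B+2\tau m^{1-\beta}\le Cm^{1-\beta}=CK^{\beta-1}n^{1-\beta}.
$$

If $\rho\le(1-\tau)\rho_0$, then Lemma 7 gives $\mathcal E_{\rm te}/\mathcal E^*_{\rm te}\ge c/\tau$.

If $\rho\ge(1-\tau)\rho_0$, then $\rho/(x+\rho)\ge(1-\tau)\rho_0/(x+\rho_0)$ for all $x\ge0$. So the train error at $\rho$ is at least $(1-\tau)^2$ times the train error at $\rho_0$. By Lemma 6 and (11),

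$$
\mathcal R\,\mathcal E_{\rm te}=\mathcal E_{\rm tr}\ge(1-\tau)^2(\mathcal B-\tau m^{1-\beta})\ge(1-C\tau)\,\mathcal E^*_{\rm te}.
$$

The constants $c,C$ depend only on $\alpha,\beta$. Choosing $\tau$ small in terms of $\varepsilon$ proves (4) for $n=Km_k$ and all large $k$. ∎

**Remark.** When $\beta>\alpha$, this task has interpolation error $\Theta(n^{1-\beta})$ for *all* large $n$. Its learning curve therefore has the exponent that the Gaussian model predicts.

The lower bound is Lemma 1. For the upper bound, both mixture covariances are at most $\Lambda/\pi$, so the Fact applies to $(\Lambda+\rho)^{-1/2}\psi$ with $\kappa=1/\pi$. Take $\rho=(K'/n)^\alpha$ for a large constant $K'$. With probability at least $1-e^{-n/K'}$, the zero-ridge projection then satisfies $N\preceq2\rho(\Lambda+\rho)^{-1}$. On this event,

$$
Q(N)\le4\rho^2\sum_{j\le n}\frac{d_j}{\lambda_j}+d_n\operatorname{tr}(\Lambda N)=O(n^{1-\beta}).
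$$

Off this event, $Q(N)\le\operatorname{tr}\Lambda$.
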